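\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\gn}{\,|\,}
\newcommand{\eps}{\varepsilon}

\title{Hypercontractivity of Markov Tree Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove moment and tail inequalities for low-degree polynomials of a
finite-state Markov tree process, with absolute constants and no assumption on
the tree or the transition kernels. A polynomial of degree $D$ exceeds $t$ times
its largest conditional root mean square given $2D$ nodes with probability at
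most $\exp(-Dt^{1/D}/100)$, for all $t\ge400^D$. The underlying moment bound
extends global hypercontractivity from product measures to all Markov tree
measures. If the positive probabilities on single edges are bounded below, we
obtain Bonami's inequality with a constant independent of the tree. The main
inequality extends to graphical models of bounded treewidth, with more
conditioning nodes, and fails for every class of graphs of unbounded treewidth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Concentration inequalities for dependent random variables usually rest on a
hypothesis of weak dependence. For Markov chains this is contraction of the
transition kernels, as in the work of Marton~\cite{marton}, Samson~\cite{samson},
and Kontorovich and Ramanan~\cite{kr}. Kontorovich~\cite{kont} treated Markov
tree processes with contracting kernels and bounded or slowly growing width, and
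proposed extending the theory to other directed graphical models. Bifurcating
chains were studied in~\cite{beg}, and Shriver~\cite{shriver} replaced the width
by the growth rate of the tree. His condition is sharp for the Ising model. On
the $b$-ary tree with contraction coefficient $\theta$, Hamming-Lipschitz
functions of the $n$ nodes concentrate at scale $\sqrt n$ if $b\theta^2<1$, and
need not if $b\theta^2>1$.

An inequality of this kind makes two assertions. It bounds the typical size of
the fluctuations, and it says that much larger ones are rare. The first assertion
needs weak dependence. We show that for polynomials of a Markov tree process the
second does not.

Call $f$ a polynomial of degree at most $D$ if it is a sum of functions, each
depending on at most $D$ coordinates. Additive functionals, quadratic forms,
pattern counts and $U$-statistics are examples. For independent fair bits,
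Bonami's inequality~\cite{bonami,od} states that
\begin{equation}
\label{eq:bonami}
\nrm{f}_p\le(p-1)^{D/2}\nrm{f}_2,\qquad p\ge2 .
\end{equation}
No such bound holds uniformly over product measures, because the indicator of a
rare value has degree one. The remedy is to allow conditioning on a few
coordinates, as in the inequalities of Kim and Vu~\cite{kv} and of Gin\'e,
Lata\l a and Zinn~\cite{glz}. The \emph{global hypercontractivity} theorem of
Keevash, Lifshitz, Long and Minzer~\cite{kllm}, sharpened by Keller, Lifshitz and
Marcus~\cite{klm}, gives for every product measure
\begin{equation}
\label{eq:global}
\E f^4\le C^D\,\E f^2\,\max_{|U|\le D}\nrm{\E[f^2\gn X_U]}_\infty ,
\end{equation}
where $C$ is an absolute constant.

The extensions of (\ref{eq:global}) to dependent variables that we know of use
approximate independence, as for high-dimensional expanders~\cite{bhkl,gll}, or a
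large symmetry group, as in~\cite{fklm}. Tail bounds for polynomials of spin
systems have been obtained from Dobrushin-type conditions and log-Sobolev
inequalities~\cite{akps,glp,gss}, and those for $U$-statistics of Markov chains
from uniform ergodicity~\cite{ddl}. These hypotheses fail for many tree
processes. For instance, in the Ising model with $b\theta^2>1$ the spectral gap
of the Glauber dynamics tends to zero with the depth~\cite{bkmp}. In degree one,
two classical results need no mixing: the martingale John--Nirenberg
inequality~\cite{garsia}, which applies to additive functionals of a chain, and
Newman's inequality for zero-field ferromagnets~\cite{newman}. Polynomials of
higher degree on trees have been studied in $L^2$, in connection with the
reconstruction problem~\cite{km,hm}.

In this paper we prove that (\ref{eq:global}) holds, with $2D$ conditioning
nodes, for \emph{every} Markov tree process on a finite state space. We obtain it
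in a stronger, self-normalized form that controls all moments
(Theorem~\ref{thm:main}). To our knowledge this is new even for Markov chains.
For $p\ge4$ we also determine the best constant in (\ref{eq:bonami}) for each
such process, up to a factor $(2p)^{D/2}$. It follows that Bonami's inequality
holds uniformly over a family of tree processes exactly when it holds uniformly
on their edges (Corollary~\ref{cor:bonami}). Finally, we show that a class of
graphs admits an inequality like (\ref{eq:global}) for all its graphical models
if and only if it has bounded treewidth (Theorem~\ref{thm:tw}).

The proofs use one property of trees. When the nodes are revealed from the root
down, each martingale difference of a polynomial loses a degree once a single
edge is fixed. We exploit this through a weighted inequality
(Theorem~\ref{thm:weight}) whose form survives conditioning.

\section{Bounding the moments of polynomials}

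\subsection{Notational preliminaries}

Throughout, $\X$ is a finite set, whose size never enters the bounds. We write
$[n]=\{1,\dots,n\}$ and $X_U=(X_u)_{u\in U}$. Relations between random variables
hold almost surely, $\nrm{\cdot}_p$ is the $L^p$ norm, and logarithms are
natural.

A {\bf pinning} of $U$ is an event $\sigma=\{X_U=x_U\}$ of positive probability.
The empty set is allowed, and its pinning is the sure event. We write $\E_\sigma$
and $\nrm{\cdot}_{p,\sigma}$ for expectations and norms conditional on $\sigma$.

We will use the elementary bound
\begin{equation}
\label{eq:count}
\sum_{i=0}^k a^i\binom mi\le\tau^k(1+a/\tau)^m\le\tau^ke^{am/\tau},
\qquad a>0,\quad\tau\ge1 .
\end{equation}

\subsection{Definition of Markov tree process and of degree}

\subsubsection{Markov tree measures}

Let $T$ be a tree on $[n]$ with root $1$, numbered so that the parent $v^-$ of
each node $v\ge2$ satisfies $v^-<v$. A breadth-first numbering will do. The
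{\bf edges} of $T$ are the sets $e_v=\{v^-,v\}$ for $v\ge2$, together with
$e_1=\{1\}$. The nodes in $[v]$ span a subtree $T[v]$, in which $v$ has no
children. The lowest common ancestor of $u$ and $v$ is denoted by $u\wedge v$.

A probability measure $\mu$ on $\X^n$ is {\bf Markov on $T$} if
\begin{equation}
\label{eq:factor}
\mu(x)=\prod_{v=1}^n\psi_v(x_{e_v})
\end{equation}
for some functions $\psi_v\ge0$. A random vector $X$ with such a law is a
{\bf Markov tree process}. Two properties follow from (\ref{eq:factor}).
\begin{itemize}
\item[(M1)] Conditioned on any pinning, $X$ is again Markov on $T$.
\item[(M2)] $X_{[v]}$ is Markov on $T[v]$. For $v\ge2$, the variable $X_v$ is
conditionally independent of $X_{[v-1]}$ given $X_{v^-}$.
\end{itemize}
For (M1), multiply the factors by indicators. For (M2), sum out
$x_n,x_{n-1},\dots$ in turn. By (M2), our definition agrees with the usual
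one~\cite{kont}, in which $\mu(x)=p_1(x_1)\prod_{v\ge2}p_v(x_v\gn x_{v^-})$. The
kernels $p_v$ may vary from edge to edge and may have zero entries.

\subsubsection{Degree}

It is convenient to count edges rather than nodes. A real- or vector-valued
function $f$ of $X$ has {\bf degree at most $D$} if it is a finite sum of terms,
each depending only on the coordinates in a union of at most $D$ edges. Functions
of degree $0$ are constant. Since every node lies in an edge, this class contains
the polynomials of \S\ref{sec:intro}. Independent variables can be placed at the
leaves of a star with a constant center, and then the two notions coincide.

\subsection{Statement of results}

\begin{thm}
\label{thm:main}
Let $X$ be a Markov tree process on a finite state space. Let $f$ be a real
function of degree at most $D$, where $D\ge1$ and $\E f^2>0$, and define the
random variable
\[
f^*=\max_{|U|\le2D}\E[f^2\gn X_U]^{1/2}.
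\]
Then for every $p\ge4$,
\begin{equation}
\label{eq:main}
\E\left[\frac{|f|^p}{(f^*)^{p-2}}\right]\le(35p)^{Dp}\,\E f^2 .
\end{equation}
Consequently,
\begin{align}
\nrm{f}_p&\le(35p)^D\,\nrm{f}_2^{2/p}\,\nrm{f^*}_\infty^{1-2/p}
&&\text{for }p\ge4,\label{eq:mainsup}\\
\P\{|f|\ge tf^*\}&\le\exp\bigl(-Dt^{1/D}/100\bigr)
&&\text{for }t\ge400^D.\label{eq:maintail}
\end{align}
\end{thm}

Applying the theorem to $f-\E f$ gives concentration about the mean.

\begin{rem}
The exponent $1/D$ in (\ref{eq:maintail}) cannot be increased. Let $N$ be a sum
of $n$ independent Bernoulli$(1/n)$ variables and let $f=N^D$. Then $f^*$ is
bounded by a constant depending only on $D$, while
$\P\{N=j\}\to e^{-1}/j!$ as $n\to\infty$.
\end{rem}

The main tool is an inequality with an arbitrary weight. For $g\ge0$, let
\[
M_D(g)=\max\bigl\{\nrm{\E[g\gn X_U]}_\infty:\ U\text{ is contained in a union of
at most $D$ edges}\bigr\}.
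\]

\begin{thm}
\label{thm:weight}
Let $X$ be a Markov tree process on a finite state space, let $p\ge4$, and put
$s=1-2/p$. For every real $f$ of degree at most $D$ and every function $g\ge0$
of $X$,
\begin{equation}
\label{eq:weight}
\E[f^2g^s]\le(2p)^D\,M_D(g)^s\,\E f^2 .
\end{equation}
\end{thm}

The next two corollaries concern the same processes, with $D\ge1$. Let $\alpha_D$
be the smallest probability of a pinning of a union of at most $D$ edges. Recall
that events of probability zero are not pinnings.

\begin{cor}[Bonami's inequality]
\label{cor:bonami}
For $p\ge4$,
\begin{equation}
\label{eq:twosided}
\alpha_D^{1/p-1/2}\le\max_f\frac{\nrm{f}_p}{\nrm{f}_2}
\le(2p)^{D/2}\,\alpha_D^{1/p-1/2},
\end{equation}
where the maximum is over nonzero $f$ of degree at most $D$. Suppose that every
pinning of a single edge has probability at least $\delta$, and put
$A=2e^{4/\delta}$. Then $\alpha_D\ge e^{-4D/\delta}$, and every such $f$ satisfies
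\begin{align}
\nrm{f}_p&\le(Ap)^{D/2}\nrm{f}_2&&\text{for }p\ge4,\label{eq:treebonami}\\
\P\{|f|\ge t\nrm{f}_2\}&\le\exp\Bigl(-\frac{Dt^{2/D}}{2eA}\Bigr)
&&\text{for }t\ge(4eA)^{D/2}.\label{eq:bonamitail}
\end{align}
\end{cor}

\begin{rem}
By (\ref{eq:twosided}) with $D=1$, a lower bound on the edge probabilities is
necessary for (\ref{eq:treebonami}) to hold with a uniform constant. Such a bound
holds, independently of the tree, whenever one fixed kernel is used on all edges
and the root has a fixed stationary distribution. This covers the zero-field
Ising model with free boundary at every positive temperature. It also covers
uniform proper $q$-colorings, for which $\delta=1/(q(q-1))$.

The exponential dependence on $1/\delta$ is needed. For the stationary walk on
$\mathbb Z/q\mathbb Z$ with equally likely steps $0$ and $1$, we have
$\delta=1/(2q)$ but $\alpha_2\le\P\{X_1=0,\,X_q=q-1\}\le2^{1-q}$. If instead all
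initial and transition probabilities are at least $\eps$, then
$\alpha_D\ge\eps^{2D}$, and (\ref{eq:treebonami}) holds with $A=2/\eps^2$.
\end{rem}

\begin{cor}[Level-$D$ inequality]
\label{cor:level}
Let $B$ be an event determined by $X$, and suppose that $M_D(\ind_B)\le\eps$,
where $0<\eps\le e^{-2D}$. Then the orthogonal projection $f$ of $\ind_B$ onto
the functions of degree at most $D$ satisfies
\[
\nrm{f}_2^2\le\P(B)\,\eps\left(\frac{4e\log(1/\eps)}{D}\right)^D .
\]
\end{cor}

For product measures, the level-$D$ inequality in this form is due to Keller,
Lifshitz and Marcus~\cite{klm}.

Our last result describes how far trees can be generalized. A {\bf graphical
model} on a finite graph $G$ with vertex set $V$ is a probability measure on
$\X^V$ that is a product of nonnegative functions, each depending on one clique
of $G$. In particular, a Bayesian network is a graphical model on its moral
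graph, the undirected graph in which each node forms a clique with its parents.
In this setting degree counts vertices, as in \S\ref{sec:intro}. We put
$f^*_k=\max_{|U|\le k}\E[f^2\gn X_U]^{1/2}$.

\begin{thm}
\label{thm:tw}
\leavevmode
\begin{itemize}
\item[(a)] Let $G$ have treewidth at most $w$, and let $k=2D(w+1)$.
Theorems~\ref{thm:main} and~\ref{thm:weight} hold for every graphical model on
$G$, with $f^*_k$ in place of $f^*$ and
$\max_{|U|\le k}\nrm{\E[g\gn X_U]}_\infty$ in place of $M_D(g)$.
\item[(b)] For all $C$ and $k$ there is a $w$ with the following property. Every
graph of treewidth at least $w$ carries a graphical model with $|\X|=4$ and a
function $f$ of degree one such that $\nrm{f}_4>C\nrm{f^*_k}_\infty$.
\end{itemize}
\end{thm}

\subsection{Proof of the weighted inequality and its corollaries}

We first record a standard graph-theoretic construction. Call $W\subset[n]$
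{\bf closed} if $1\in W$ and $u\wedge v\in W$ for all $u,v\in W$. For
$w\in W\setminus\{1\}$, let $\hat w$ be the nearest proper ancestor of $w$ in
$W$. Taking $\hat w$ as the parent of $w$ defines a tree $T_W$ on $W$, with edges
$\hat e_w=\{\hat w,w\}$ and $\hat e_1=\{1\}$.

\begin{lem}
\label{lem:closed}
Let $W$ be closed.
\begin{itemize}
\item[(a)] The union of $W$ with any $D$ edges lies in a closed set of size at
most $|W|+3D$.
\item[(b)] The nodes outside $W$ can be partitioned into sets $(R_w)_{w\in W}$,
some possibly empty, so that each edge of $T$ lies in $R_w\cup\hat e_w$ for some
$w$.
\item[(c)] $X_W$ is Markov on $T_W$. Given $X_W$, the blocks $X_{R_w}$ are
independent, and the law of $X_{R_w}$ depends only on $X_{\hat e_w}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Given a node $u$, let $c=u\wedge w_0$ be the deepest of the nodes
$u\wedge w$, $w\in W$. For each $w\in W$ we have $u\wedge w=c\wedge w$, and this
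node equals either $c$ or $w_0\wedge w$. So $W\cup\{u,c\}$ is closed. Adding a
child $v$ of $u$ keeps it closed, since $v\wedge w$ is either $v$ or
$u\wedge w$. Thus each edge costs at most three nodes.

(b) Let $K$ be a component of $T$ with $W$ removed. The parent $a$ of its top
node lies in $W$. At most one node of $W$ has its parent in $K$, since the lowest
common ancestor of two such nodes would lie in $K$. If there is such a node $w$,
then $\hat w=a$, and we put $K$ in $R_w$. Otherwise we put $K$ in $R_a$. This
accounts for all edges that meet a component. Any other edge $e_w$ lies in $W$
and equals $\hat e_w$.

(c) By (b), the factors in (\ref{eq:factor}) can be grouped as
$\mu(x)=\prod_{w\in W}\Psi_w(x_{R_w},x_{\hat e_w})$. The description of the
conditional law follows. Summing over the blocks shows that the law of $X_W$
factorizes over the edges of $T_W$.
\end{proof}

For any function $f$ of $X$, write $f_v=\E[f\gn X_{[v]}]$, so that $f_0=\E f$ and
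$f_n=f$. By (M1) and (M2), the vector $X_{[v-1]}$ is Markov on $T[v-1]$ under any
pinning of $e_v$. For $v=1$ this vector is empty, and all functions of it are
constant.

\begin{lem}
\label{lem:peel}
Let $v\in[n]$.
\begin{itemize}
\item[(a)] If $f$ has degree at most $D$, where $D\ge1$, then under any pinning
of $e_v$ the difference $f_v-f_{v-1}$ has degree at most $D-1$ on $T[v-1]$.
\item[(b)] For any function $g$ of $X$ and any $U$ with
$e_v\subset U\subset[v]$,
\[
\E[g_v\gn X_U]=\E[g\gn X_U],\qquad
\E[g_{v-1}\gn X_U]=\E[g\gn X_{U\setminus\{v\}}].
\]
\end{itemize}
\end{lem}

\begin{proof}
Both parts are trivial for $v=1$, so let $v\ge2$.

(a) Let $\phi$ depend on at most $D$ edges of $T[v]$, and put
$\phi'=\E[\phi\gn X_{[v-1]}]$. If $e_v$ is not among these edges, then $\phi$
does not depend on $X_v$, and $\phi'=\phi$. Otherwise, by (M2), $\phi'$ depends
only on $X_{v^-}$ and the other edges, of which there are at most $D-1$. In
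either case $\phi'$ has degree at most $D$ on $T[v-1]$, and $\phi-\phi'$ has
degree at most $D-1$ once $X_{e_v}$ is fixed. The first fact shows, by downward
induction, that $f_v$ has degree at most $D$ on $T[v]$. The second, applied to
the terms of $f_v$, gives the claim.

(b) The first identity is the tower property. Since $v^-\in U$, property (M2)
lets us drop $X_v$ from the conditioning in $\E[g_{v-1}\gn X_U]$. The tower
property then gives the second identity.
\end{proof}

The next lemma is an instance of Burkholder's method of special functions
(see~\cite{osek}). It is a weighted relative of the inequality behind Rio's
martingale moment bound~\cite{rio}. Weighted estimates for square functions are
classical in harmonic analysis; see for example~\cite{cww}.

\begin{lem}
\label{lem:bellman}
Let $p\ge4$ and $s=1-2/p$. For real $x,h$ and for $a>0$, $a'\ge0$,
\[
(x+h)^2(a')^s\le x^2a^s+2xha^s+sx^2a^{s-1}(a'-a)+(p-1)h^2\max(a,a')^s .
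\]
\end{lem}

\begin{proof}
By homogeneity we may take $a=1$. Put $r=1/s\in(1,2]$, $u=(a')^s$ and
$\bar u=\max(1,u)$. The left side minus the first three terms on the right is
\[
-\kappa(u)x^2+2xh(u-1)+h^2u,\qquad\text{where }\kappa(u)=1+s(u^r-1)-u .
\]
We have $\kappa(1)=\kappa'(1)=0$, and
$\kappa''(y)=(r-1)y^{r-2}\ge(r-1)/\bar u$ for $y$ strictly between $1$ and $u$.
Since $r-1=2/(p-2)$, this gives
\[
\kappa(u)\ge\frac{(u-1)^2}{(p-2)\bar u}.
\]
Hence $2xh(u-1)\le\kappa(u)x^2+(p-2)\bar uh^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
We use induction on $D$, for all trees and all Markov measures at once. The case
$D=0$ is Jensen's inequality.

Let $D\ge1$ and $d_v=f_v-f_{v-1}$. Apply Lemma~\ref{lem:bellman} with
$x=f_{v-1}$, $h=d_v$, $a=g_{v-1}$ and $a'=g_v$, on the event $\{g_{v-1}>0\}$. Off
this event, $g_v=0$ as well. The terms linear in $h$ and in $a'-a$ have mean zero
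given $X_{[v-1]}$. Taking expectations and summing over $v$, we get
\begin{equation}
\label{eq:step}
\E[f^2g^s]\le(\E f)^2(\E g)^s
+(p-1)\sum_{v=1}^n\E\bigl[d_v^2\,(g_{v-1}+g_v)^s\bigr].
\end{equation}

Fix $v$ and a pinning $\sigma$ of $e_v$. Under $\sigma$, the function $d_v$ has
degree at most $D-1$ on $T[v-1]$, by Lemma~\ref{lem:peel}(a). If $U$ lies in a
union of at most $D-1$ edges of $T[v-1]$, then Lemma~\ref{lem:peel}(b), applied
to $U\cup e_v$, gives
\[
\E_\sigma[g_{v-1}+g_v\gn X_U]\le2M_D(g).
\]
By the induction hypothesis,
\[
\E_\sigma\bigl[d_v^2\,(g_{v-1}+g_v)^s\bigr]
\le(2p)^{D-1}\,(2M_D(g))^s\,\E_\sigma d_v^2 .
\]
Average over $\sigma$ and substitute in (\ref{eq:step}). The result follows,
since $2^s(p-1)\le2p$, $\E g\le M_D(g)$ and
$(\E f)^2+\sum_v\E d_v^2=\E f^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bonami}]
The indicator of a pinning of probability $\alpha_D$ gives the lower bound in
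(\ref{eq:twosided}). For the upper bound take $g=|f|^p$ in (\ref{eq:weight}).
Then $f^2g^s=|f|^p$ and $M_D(g)\le\E|f|^p/\alpha_D$, so
$\nrm{f}_p^2\le(2p)^D\alpha_D^{-s}\nrm{f}_2^2$.

To bound $\alpha_D$, we first show that for every ancestor $u$ of a node $v$,
\begin{equation}
\label{eq:path}
\P\{X_v=c\gn X_u=a\}\ \text{ is either $0$ or at least }e^{-1/\delta}.
\end{equation}
Let $v=u_0,u_1,\dots,u_\ell=u$ be the path from $v$ up to $u$. Put
$h_i=\P\{X_v=c\gn X_{u_i}\}$ and $A_i=\{h_i>0\}$, where we may assume that
$\P\{X_v=c\}>0$. Let $m_i$ be the least value of $h_i$ on $A_i$, so that $m_0=1$.
By the Markov property, $h_{i+1}=\E[h_i\gn X_{u_{i+1}}]$. In particular
$A_i\subset A_{i+1}$. Set $\Delta_i=\P(A_{i+1})-\P(A_i)$.

Let $B\subset A_{i+1}$ be a pinning of the node $u_{i+1}$. The event $A_i\cap B$
has positive probability and depends on one edge, so $\P(A_i\cap B)\ge\delta$.
Also $\P(B\setminus A_i)\le\Delta_i$. Therefore, on $B$,
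\[
h_{i+1}\ge m_i\,\P(A_i\gn B)\ge\frac{m_i}{1+\Delta_i/\delta}
\ge m_ie^{-\Delta_i/\delta}.
\]
Since $\sum_i\Delta_i\le1$, this proves (\ref{eq:path}).

By Lemma~\ref{lem:closed}(a), any $D$ edges lie in a closed set $W$ with
$|W|\le3D+1$. By Lemma~\ref{lem:closed}(c) and (\ref{eq:path}), every pinning of
$W$ has probability at least $\delta e^{-3D/\delta}\ge e^{-4D/\delta}$. Hence
$\alpha_D\ge e^{-4D/\delta}$, and (\ref{eq:treebonami}) follows. Markov's
inequality with $p=t^{2/D}/(eA)$ gives (\ref{eq:bonamitail}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Take $g=\ind_B$ and $p=2\log(1/\eps)/D\ge4$, so that $\eps^s=\eps e^D$. By the
Cauchy--Schwarz inequality and (\ref{eq:weight}),
\[
\nrm{f}_2^4=(\E[f\ind_B])^2\le\P(B)\,\E[f^2\ind_B]
\le\P(B)\,\eps\,(2ep)^D\nrm{f}_2^2 .\qedhere
\]
\end{proof}

\subsection{Proof of main result}

To use Theorem~\ref{thm:weight} when some pinnings are rare, we will pass to a
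pinning under which further conditioning cannot increase the weight by much. This
is the usual density increment argument of global hypercontractivity. The pinning
may involve many nodes, whereas $f^*$ allows only $2D$ at a time. The next two
lemmas control the effect of many pinned nodes by that of few.

\begin{lem}
\label{lem:point}
Let $Y$ be a Markov tree process on $m$ nodes, and let $F$ be a function of $Y$
of degree at most $k$, with values in a normed space. Then for every $y$ with
$\P\{Y=y\}>0$,
\[
\nrm{F(y)}\le N(m,k)\max_{|U|\le2k}\bigl\lVert\E[F\gn Y_U=y_U]\bigr\rVert,
\qquad N(m,k)=\sum_{i=0}^k2^i\binom mi .
\]
\end{lem}

\begin{proof}
Denote the maximum by $\beta$. We use induction on $k$; the cases $k=0$ and $m=0$
are trivial. Under the pinning $Y_{e_v}=y_{e_v}$, the difference $F_v-F_{v-1}$
has degree at most $k-1$ on a tree with $v-1$ nodes. Let $U\subset[v-1]$ have at
most $2k-2$ nodes. By Lemma~\ref{lem:peel}(b), the conditional mean of
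$F_v-F_{v-1}$ given $Y_{U\cup e_v}=y_{U\cup e_v}$ has norm at most $2\beta$.
Hence $\nrm{F_v(y)-F_{v-1}(y)}\le2\beta N(v-1,k-1)$. Since $\nrm{F_0}\le\beta$,
\[
\nrm{F(y)}\le\beta+2\beta\sum_{v=1}^mN(v-1,k-1)=\beta N(m,k),
\]
where we used $\sum_{v=1}^m\binom{v-1}{i}=\binom m{i+1}$.
\end{proof}

The main technical lemma splits a pinned polynomial by degree. The parts of high
degree, which cost the most in (\ref{eq:weight}), are the ones least affected by
the pinning.

\begin{lem}
\label{lem:maintech}
Let $f$ have degree at most $D$. Let $\sigma=\{X_W=y\}$ be a pinning of a closed
set $W$ of size $m$, and put
\[
b=\max_{U\subset W,\ |U|\le2D}\E[f^2\gn X_U=y_U]^{1/2}.
\]
Then on $\sigma$ we can write $f=\sum_{j=0}^Df^{[j]}$, where $f^{[j]}$ has degree
at most $j$ and
\begin{equation}
\label{eq:graded}
\nrm{f^{[j]}}_{2,\sigma}\le b\,\tau^{D-j/2}\,e^{5m/(2\tau)}
\qquad\text{for all }\tau\ge1 .
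\end{equation}
\end{lem}

\begin{proof}
Take the blocks $R_w$ of Lemma~\ref{lem:closed}, and assign each edge of $T$ to
one $w\in W$ such that $R_w\cup\hat e_w$ contains it. An edge that meets $R_w$ is
necessarily assigned to $w$. For $I\subset W$, put
\[
R_I=\bigcup_{w\in I}R_w,\qquad\partial I=\bigcup_{w\in I}\hat e_w .
\]
Given $X_{\partial I}=y_{\partial I}$, the blocks $X_{R_w}$, $w\in I$, are
independent of one another and of $X_W$, by Lemma~\ref{lem:closed}(c). Let $H_I$
be the $L^2$ space of their joint law. Let $E_w$ denote averaging over the block
$R_w$, and let $C_I=\prod_{w\in I}(1-E_w)$, an orthogonal projection in $H_I$.

Consider the functions in $H_I$ that depend only on coordinates lying in at most
$j$ of the edges assigned to $I$. Let $H_{I,j}$ be the span of their images under
$C_I$, and put $H_{I,-1}=\{0\}$. These spaces increase with $j$. The elements of
$H_{I,j}$ have degree at most $j$, because averaging under a product measure
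introduces no new coordinates. If $j<|I|$, each of the functions considered
misses some block, so $H_{I,j}=\{0\}$. Let $\Pi_{I,j}$ be the orthogonal
projection of $H_I$ onto $H_{I,j}\ominus H_{I,j-1}$. Note that
$\Pi_{I,j}=\Pi_{I,j}C_I$.

For each possible value $z$ of $X_W$ with $z_{\partial I}=y_{\partial I}$, define
\[
\Phi_I(z)=\E[f\gn X_W=z,\ X_{R_I}=\cdot\,]\in H_I .
\]
Consider one term of $f$, and suppose that exactly $a$ of its edges are assigned
to $I$. Its contribution to $C_I\Phi_I(z)$ lies in $H_{I,a}$, so it is
annihilated by $\Pi_{I,j}$ when $j>a$. Its other edges are assigned to at most
$D-a$ nodes $w\notin I$. By Lemma~\ref{lem:closed}(c), its contribution depends
on $z$ only through the corresponding $z_{\hat e_w}$. This has two consequences:
\begin{itemize}
\item[(i)] $C_I\Phi_I(y)=\sum_{j=0}^D\Pi_{I,j}\Phi_I(y)$;
\item[(ii)] under the law of $X_W$ given $X_{\partial I}=y_{\partial I}$, which
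is Markov on $T_W$, the $H_I$-valued function $\Pi_{I,j}\Phi_I$ has degree at
most $D-j$.
\end{itemize}

Fix $I$ and $j$ with $|I|\le j\le D$. Let $U\subset W$ have at most $2(D-j)$
nodes, and put $U'=U\cup\partial I$, so that $|U'|\le2D$. The conditional
independence of $X_{R_I}$ and $X_W$ gives
\[
\E[\Phi_I(X_W)\gn X_{U'}=y_{U'}]=\E[f\gn X_{U'}=y_{U'},\ X_{R_I}=\cdot\,].
\]
By Jensen's inequality, this element of $H_I$ has norm at most $b$, and so does
its image under $\Pi_{I,j}$. From (ii), Lemma~\ref{lem:point} and
(\ref{eq:count}) we obtain
\begin{equation}
\label{eq:piece}
\nrm{\Pi_{I,j}\Phi_I(y)}_{H_I}\le b\,\tau^{D-j}e^{2m/\tau}.
\end{equation}

Under $\sigma$ all the blocks are independent. The Hoeffding decomposition of $f$
is $\sum_{I\subset W}C_I\Phi_I(y)$, and the ranges of the $C_I$ are mutually
orthogonal. By (i), we may therefore take
\[
f^{[j]}=\sum_{|I|\le j}\Pi_{I,j}\Phi_I(y).
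\]
By (\ref{eq:count}), this orthogonal sum has at most $\tau^je^{m/\tau}$ terms.
Together with (\ref{eq:piece}), this gives (\ref{eq:graded}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $U=\emptyset$ shows that $f^*\ge\nrm{f}_2>0$. Put $s=1-2/p$,
$\lambda=5/16$ and $g=(|f|/f^*)^p$. Let
\[
\Lambda=\max\,e^{-\lambda|W|}\,\E[g\gn X_W=y],
\]
where the maximum is over all pinnings of closed sets. Choose a maximizer
$\sigma=\{X_W=y\}$, and write $m=|W|$ and
$\gamma=\E_\sigma g=e^{\lambda m}\Lambda>0$.

By Lemma~\ref{lem:closed}(a), the mean of $g$ given $\sigma$ and $D$ further
edges is an average of its means under pinnings of a closed set of size at most
$m+3D$. So the quantity $M_D(g)$, computed under $\sigma$, is at most
$e^{3\lambda D}\gamma$.

Let $b>0$ and $f^{[j]}$ be as in Lemma~\ref{lem:maintech}. On $\sigma$ we have
$f^*\ge b$, and hence $g\le f^2g^s/b^2$. Apply Minkowski's inequality, then
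Theorem~\ref{thm:weight} under $\sigma$, then (\ref{eq:graded}) with $\tau=8p$:
\begin{align*}
\gamma^{1/2}
&\le\frac1b\sum_{j=0}^D\Bigl(\E_\sigma\bigl[(f^{[j]})^2g^s\bigr]\Bigr)^{1/2}\\
&\le(e^{3\lambda D}\gamma)^{s/2}\sum_{j=0}^D(2p)^{j/2}(8p)^{D-j/2}e^{\lambda m/p}
\;\le\;2\gamma^{s/2}e^{3\lambda D/2}(8p)^De^{\lambda m/p}.
\end{align*}
Since $(1-s)/2=1/p$ and $\gamma^{1/p}=e^{\lambda m/p}\Lambda^{1/p}$, the
dependence on $m$ cancels, leaving
\[
\Lambda^{1/p}\le2\,(8e^{3\lambda/2}p)^D .
\]

We now return to the unconditioned measure. Any $D$ edges lie in a closed set of
size at most $3D+1\le4D$, so $M_D(g)\le e^{4\lambda D}\Lambda$. As $p\ge4$,
\[
M_D(g)^{1/p}\le e^{\lambda D}\Lambda^{1/p}\le(16e^{25/32}p)^D\le(35p)^D .
\]
A second application of Theorem~\ref{thm:weight} gives
\[
\E\left[\frac{|f|^p}{(f^*)^{p-2}}\right]=\E[f^2g^s]
\le(2p)^D(35p)^{D(p-2)}\,\E f^2 ,
\]
which implies (\ref{eq:main}).

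Bounding $f^*$ above by $\nrm{f^*}_\infty$ yields (\ref{eq:mainsup}). Since
$(f^*)^2\ge\E f^2$, inequality (\ref{eq:main}) also gives $\E g\le(35p)^{Dp}$.
For $t\ge400^D$, take $p=t^{1/D}/100\ge4$. By Markov's inequality,
$\P\{|f|\ge tf^*\}\le0.35^{Dp}\le e^{-Dp}$, which is (\ref{eq:maintail}).
\end{proof}

\subsection{Graphical models}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
(a) Take a tree decomposition of $G$ with bags $B_t$ of size at most $w+1$. Every
clique lies in some bag, and the bags containing a given vertex form a subtree.
The law of $(X_{B_t})_t$ is therefore the product of the clique factors, each
assigned to one bag, and of the indicators that adjacent bags agree on their
common vertices. So $(X_{B_t})_t$ is a Markov tree process. A function of $D$
vertices is a function of at most $D$ bags, and $2D$ bags contain at most $k$
vertices. The claim follows.

(b) We start from the Curie--Weiss model. Fix $h\ge0$, let
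$\xi\in\{-1,1\}^L$ have law proportional to $\exp(S^2/L+hS/L)$, where
$S=\sum_i\xi_i$, and put $f=(S-\E S)/L$.

Let $H$ be the binary entropy function. On $[-1,1]$, the function
$z^2+H((1+z)/2)$ has exactly two maximizers $\pm z_0$, where
$z_0=\tanh(2z_0)>0$. When $h=0$, Stirling's formula and symmetry show that $S/L$
converges in law to the uniform distribution on $\{\pm z_0\}$. For general $h$,
this limit is reweighted by $e^{hz}$, so it gives mass
$\rho=1/(1+e^{2hz_0})$ to $-z_0$. Hence
\[
\lim_{L\to\infty}\frac{\nrm{f}_4^4}{\nrm{f}_2^4}=\frac1{\rho(1-\rho)}-3 .
\]
Choose $h$, and then $L\ge h$, so large that $\nrm{f}_4>Ce^{7k}\nrm{f}_2$.

Flipping one spin changes the exponent by at most $6$. Each spin therefore takes
each value with conditional probability at least $e^{-7}$, given the others. A
pinning $\sigma$ of at most $2k$ spins has probability at least $e^{-14k}$, and
so
\begin{equation}
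\label{eq:cw}
C\nrm{f}_{2,\sigma}\le Ce^{7k}\nrm{f}_2<\nrm{f}_4 .
\end{equation}

By the grid theorem of Robertson and Seymour~\cite{rs}, every graph of
sufficiently large treewidth has the $L\times L$ grid as a minor. That is, it has
disjoint connected vertex sets $V_{ij}$, $i,j\in[L]$, such that $V_{ij}$ is
adjacent to $V_{i,j+1}$ and to $V_{i+1,j}$ whenever these exist. Take
$\X=\{-1,1\}^2$ and impose the following constraints by indicator factors on
vertices and edges:
\begin{itemize}
\item the state is constant on each $V_{ij}$, and is a fixed value outside these
sets;
\item $V_{ij}$ has the same first coordinate as $V_{i,j+1}$ and the same second
coordinate as $V_{i+1,j}$;
\item the two coordinates are equal on each $V_{ii}$.
\end{itemize}
The allowed configurations are exactly those in which $V_{ij}$ carries
$(\xi_i,\xi_j)$ for some $\xi\in\{-1,1\}^L$. Attach the factor
$\exp(\xi_i\xi_j/L)$ to one vertex of each $V_{ij}$, and the factor
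$\exp(h\xi_i/L)$ to one vertex of each $V_{ii}$. After normalization, this is a
graphical model in which $\xi$ has the law above and $f$ has degree one. Pinning
$k$ vertices pins at most $2k$ spins, so (\ref{eq:cw}) completes the proof.
\end{proof}

\section{Discussion}

For a polynomial of a finite-state Markov tree process, the high moments are
controlled by second moments conditioned on a few nodes. When the edge
probabilities are bounded below, the unconditional second moment suffices.
Contraction, width and growth rate matter for estimating these second moments,
which we have not attempted. They play no part in passing from second moments to
tails. In particular, inequality (\ref{eq:treebonami}) has no phase transition at
$b\theta^2=1$.

Our results complement the Lipschitz bounds of~\cite{kont,shriver} and do not
contain them. Some restriction on the degree is needed even for independent bits.
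The indicator of one point of $\{0,1\}^n$ is $1$-Lipschitz, but for fixed $D$ and
large $n$ it violates (\ref{eq:mainsup}).

For the directed graphical models mentioned in~\cite{kont},
Theorem~\ref{thm:tw}(a) gives bounds with no condition on the kernels. It applies
to polytrees of bounded in-degree. It also applies to layered networks with at
most $L$ nodes per layer and edges only between consecutive layers, for which
$w\le2L-1$. Part (b) shows that the constant and the number of conditioning
vertices cannot both stay bounded as the treewidth grows. We do not know whether,
for a fixed constant, that number must be proportional to the treewidth on every
graph.

\end{document}
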